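\documentclass[]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Short Stability Proof for a Bank of Sliding Mode Observers Using the Trace of the Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the stability theorem of Shakarami, Esfandiari, Suratgar, and Talebi for a bank of sliding mode observers combined by recursive least squares. As in their work, the plant is linear, admits the Edwards--Spurgeon canonical form, and has a bounded state and a bounded unknown input. The quadratic form of a single observer is multiplied by a scalar weight built from the trace of the covariance and the spread of the bank. The effect of adaptation then becomes part of a perfect square. This proves quadratic stability with a time-varying Lyapunov matrix, and the same computation bounds the adaptive weights. A second-order example shows that a constant Lyapunov matrix need not exist.
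\end{abstract}

\section{Introduction}

A fault in a controlled process can often be modeled as an unknown input, and its reconstruction calls for a state estimate that this input does not corrupt. Sliding Mode Observers (SMOs) provide such estimates by means of a discontinuous output injection. In \cite{ES}, a canonical form and an explicit SMO design are developed for linear plants. In \cite{ESP}, the equivalent value of the injection is used to recover the fault.

Since a fault should be recognized early, the transient of the observer also matters, and one way to shape it is to run several estimators together. In \cite{HN}, unknown parameters are identified by adapting a convex combination of multiple models. In \cite{EsSh}, a bank of high-gain observers is combined by the Recursive Least Squares (RLS) algorithm. In \cite{SEST}, Shakarami, Esfandiari, Suratgar, and Talebi use RLS to combine SMOs that share one switching term. Their main result \cite[Theorem~2]{SEST} asserts quadratic stability of the combined error, uniform ultimate boundedness of the individual estimates, and boundedness of the RLS variables.

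The proof in \cite{SEST}, which is the only earlier one known to the present author, is a perturbation argument. A first Lyapunov function gives a decay estimate for the differences between the observers. A second one is obtained for the nonadaptive error from \cite{ES,Khalil}. The decay estimate is inserted into its derivative, and the resulting time-varying differential inequality is solved. The two exponential estimates are then integrated to bound the weights, and a third Lyapunov function handles the individual observers.

In this paper, the theorem is proved under the same assumptions by differentiating one explicit Lyapunov function. Adaptation enters the error equation through the product of two matrices, the RLS gain and the spread of the bank. The squared norm of the first is the rate at which the trace of the covariance decreases, and the squared norm of the second is dissipated by the linear part of the observers. Hence the product is absorbed by completing a square, and neither factor has to be estimated as a function of time. The contributions are the following: I) The theorem is proved without a perturbation estimate and without quoting any stability result, even for a single SMO. II) The same function bounds the overshoot with an exponent proportional to $\sqrt\mu$ instead of $\mu$, where $\mu I$ is the initial covariance. III) The Lyapunov matrix varies in time through a scalar factor only, and it is shown that it cannot in general be taken constant.

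Several ingredients are not new. The scheme and its error equations are those of \cite{SEST}, and Lemma~\ref{lem:one} is the computation of \cite{ES}, repeated for completeness. The covariance identities are standard \cite{IS}. Decrements of the trace of the covariance serve as summable growth factors in the analysis of self-tuning regulators in \cite{GC}, and weighting by an integrating factor is a familiar way to build strict Lyapunov functions; see \cite{MM} for such constructions. What is added here is the particular function \eqref{V} and the proof it yields.

Section II states the assumptions and treats a single SMO. Section III proves the theorem and draws two consequences. The example is given in Section IV, and Section V concludes the paper.

\section{Sliding Mode Observers}

The plant is
\begin{equation}\label{sys}
\dot x=Ax+Bu+D\xi(t,x,u),\qquad y=Cx,
\end{equation}
with $x\in\mathbb R^n$, $y\in\mathbb R^p$, and an unknown input satisfying $\|\xi\|\le\overline\xi$. As in \cite{SEST}, the input $u$ is bounded and keeps $x$ bounded. Along the plant trajectory, $u$ and $\xi$ are measurable functions of time. The Euclidean norm and its induced norm are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$.

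The hypothesis of \cite[Theorem~2]{SEST} is that a nonsingular matrix $J$ brings \eqref{sys} to the canonical form of \cite{ES},
\begin{equation}\label{canon}
\begin{gathered}
JAJ^{-1}=\begin{bmatrix}\mathcal A_{11}&\mathcal A_{12}\\ \mathcal A_{21}&\mathcal A_{22}\end{bmatrix},\qquad
JD=\begin{bmatrix}0\\ \mathcal D_2\end{bmatrix},\\
CJ^{-1}=\begin{bmatrix}0&I_p\end{bmatrix},\qquad \mathcal A_{11}\text{ Hurwitz},
\end{gathered}
\end{equation}
and that the design matrices satisfy
\begin{equation}\label{gains}
\begin{gathered}
G_l=J^{-1}\begin{bmatrix}\mathcal A_{12}\\ \mathcal A_{22}-\mathcal A_{22}^s\end{bmatrix},\quad
G_n=\|\mathcal D_2\|J^{-1}\begin{bmatrix}0\\ I_p\end{bmatrix},\\
P_2\mathcal A_{22}^s+(\mathcal A_{22}^s)^TP_2=-Q_2 .
\end{gathered}
\end{equation}
Here $\mathcal A_{22}^s$ is Hurwitz, and $P_2$ and $Q_2$ are symmetric positive definite. Put $A_0=A-G_lC$ and fix $\rho>\overline\xi$. For an output error $\tilde y$, the switching term is any vector $\nu$ with
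\begin{equation}\label{nu}
\nu=-\rho\frac{P_2\tilde y}{\|P_2\tilde y\|}\ \text{ if }\tilde y\ne0,\qquad
\|\nu\|\le\rho\ \text{ if }\tilde y=0 .
\end{equation}
Solutions are locally absolutely continuous, and relations involving derivatives hold almost everywhere. This covers both the convention of \cite{SEST}, where $\nu=0$ at $\tilde y=0$, and sliding motions. The set of values allowed by \eqref{nu} is nonempty, compact, convex, and upper semicontinuous in $\tilde y$. Hence the observer equations below have local solutions, which can be continued as long as they remain bounded \cite[\S7]{Filippov}.

Two definitions and one lemma are needed.

\begin{definition}\label{def:qs}
The system governing an observation error $\tilde x$ is quadratically stable if there are constants $c_1,c_2,\lambda>0$ and a continuously differentiable symmetric matrix $\Pi(t)$, all independent of $x(0)$, $u$, and $\xi$, such that $c_1I\le\Pi(t)\le c_2I$ and $V=\tilde x^T\Pi\tilde x$ satisfies $\dot V\le-2\lambda V$ along every solution.
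\end{definition}

This property implies
\begin{equation}\label{exp}
\|\tilde x(t)\|\le\sqrt{c_2/c_1}\,e^{-\lambda(t-s)}\|\tilde x(s)\|,\qquad t\ge s\ge0 .
\end{equation}
Quadratic stability is not defined in \cite{SEST}; what is proved there under that name is an estimate of the form \eqref{exp} with $s=0$ \cite[Eq.~(34)]{SEST}. Definition~\ref{def:qs} therefore asks for at least as much. If $\Pi$ were required to be constant, the theorem would be false, as shown in Section IV.

\begin{definition}[\cite{Khalil}]
A variable $z$ is uniformly ultimately bounded if there is $b>0$ such that for each $a>0$ there is $T\ge0$ with the following property: along every solution, $\|z(s)\|\le a$ implies $\|z(t)\|\le b$ for all $t\ge s+T$.
\end{definition}

\begin{lemma}[\cite{ES}]\label{lem:one}
Under \eqref{canon} and \eqref{gains}, there are $P=P^T>0$ and $\lambda>0$ such that
\begin{align}
z^TPA_0z&\le-\lambda z^TPz,\label{lin}\\
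z^TP(G_n\nu-D\xi)&\le0\label{sw}
\end{align}
for all $z\in\mathbb R^n$, all $\|\xi\|\le\rho$, and all $\nu$ satisfying \eqref{nu} with $\tilde y=Cz$.
\end{lemma}

\textbf{Proof.} Take any $Q_1=Q_1^T>0$ and put $\hat Q=Q_1+\mathcal A_{21}^TP_2Q_2^{-1}P_2\mathcal A_{21}$. Let $P_1>0$ solve $P_1\mathcal A_{11}+\mathcal A_{11}^TP_1=-\hat Q$, and let $P=J^T\diag(P_1,P_2)J$. Then
\begin{gather*}
JA_0J^{-1}=\begin{bmatrix}\mathcal A_{11}&0\\ \mathcal A_{21}&\mathcal A_{22}^s\end{bmatrix},\\
PA_0+A_0^TP=-J^T\begin{bmatrix}\hat Q&-\mathcal A_{21}^TP_2\\ -P_2\mathcal A_{21}&Q_2\end{bmatrix}J .
\end{gather*}
The last block matrix is positive definite, since $Q_2$ and its Schur complement $Q_1$ are. This gives \eqref{lin}. The left side of \eqref{sw} equals
\begin{equation*}
(P_2Cz)^T(\|\mathcal D_2\|\nu-\mathcal D_2\xi)\le\|\mathcal D_2\|\,\|P_2Cz\|\,(\|\xi\|-\rho),
\end{equation*}
which is nonpositive. \hfill$\square$

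For a vector or matrix $M$ with $n$ rows, write $|M|^2=\Tr[M^TPM]$, and let $c=\|CP^{-1/2}\|$. Then
\begin{equation}\label{norms}
|Mv|\le|M|\,\|v\|,\qquad \|Cz\|\le c|z|
\end{equation}
for all vectors $v$ and $z$ of matching dimensions.

\section{The Main Results}

This section first recalls the scheme of \cite{SEST} and proves its stability. The transient bounds that follow from the proof are then recorded.

\subsection{Structure and Stability of the Multiple Sliding Mode Observer}

The bank consists of $N\ge2$ observers
\begin{equation}\label{bank}
\dot{\hat x}_i=A\hat x_i+Bu-G_l(C\hat x_i-y)+G_n\nu,\quad i=1,\dots,N .
\end{equation}
Its spread $E$ and the combined estimate $\hat x_o$ are
\begin{equation*}
E=\begin{bmatrix}\hat x_1-\hat x_N&\cdots&\hat x_{N-1}-\hat x_N\end{bmatrix},\quad
\hat x_o=\hat x_N+E\hat\alpha ,
\end{equation*}
where $\hat\alpha\in\mathbb R^{N-1}$ is the weight vector denoted by $\hat{\bar\alpha}$ in \cite{SEST}. All observers receive the same $\nu$, given by \eqref{nu} with $\tilde y=C\hat x_o-y$. The weights and the covariance $R$ obey
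\begin{equation}\label{rls}
\begin{aligned}
\dot{\hat\alpha}&=-RE^TC^T(C\hat x_o-y),\\
\dot R&=-RE^TC^TCER,\qquad R(0)=\mu I .
\end{aligned}
\end{equation}
The errors are $\tilde x_i=\hat x_i-x$ and $\tilde x_o=\hat x_o-x$.

\begin{theorem}[{\cite[Theorem~2]{SEST}}]\label{th:main}
Let the plant \eqref{sys} have a bounded state and satisfy \eqref{canon}, let $\|\xi\|\le\overline\xi<\rho$, and let the design matrices satisfy \eqref{gains}. Then, for every $\mu>0$ and all initial values $\hat x_i(0)$ and $\hat\alpha(0)$, the solutions of \eqref{bank}--\eqref{rls} exist for all $t\ge0$, and
\begin{enumerate}
\item[(i)] the system governing $\tilde x_o$ is quadratically stable in the sense of Definition~\ref{def:qs}, with the rate $\lambda$ of Lemma~\ref{lem:one};
\item[(ii)] $\hat\alpha$ and $R$ are bounded;
\item[(iii)] every $\hat x_i$ is uniformly ultimately bounded.
\end{enumerate}
\end{theorem}

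\textbf{Proof.} Consider a solution on its maximal interval of existence. Differentiation shows that the unique solution of the covariance equation is $R=(\mu^{-1}I+\int_0^tE^TC^TCE\,d\tau)^{-1}$, so $R$ is symmetric and $0<R\le\mu I$. With $K=RE^TC^T$ and $w=G_n\nu-D\xi$, equations \eqref{sys}, \eqref{bank}, and \eqref{rls} give
\begin{equation}\label{err}
\begin{gathered}
\dot{\tilde x}_i=A_0\tilde x_i+w,\qquad \dot E=A_0E,\qquad \dot R=-KK^T,\\
\dot{\hat\alpha}=-KC\tilde x_o,\qquad
\dot{\tilde x}_o=A_0\tilde x_o+w-EKC\tilde x_o .
\end{gathered}
\end{equation}
Define
\begin{equation}\label{V}
\Phi=\Tr R+\frac{|E|^2}{2\lambda},\qquad V=e^{c\Phi}\,|\tilde x_o|^2 .
\end{equation}

(i) Apply \eqref{lin} to the columns of $E$, and \eqref{lin}--\eqref{norms} to $\tilde x_o$:
\begin{align}
\dot\Phi&\le-\|K\|_F^2-|E|^2,\label{dPhi}\\
\tfrac{d}{dt}|\tilde x_o|^2&\le\big(-2\lambda+2c|E|\,\|K\|_F\big)|\tilde x_o|^2 .\nonumber
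\end{align}
By the product rule,
\begin{equation}\label{dV}
\dot V\le-2\lambda V-c\big(|E|-\|K\|_F\big)^2V\le-2\lambda V .
\end{equation}
Since $0\le\Phi\le\Phi(0)$, the matrix $\Pi=e^{c\Phi}P$ lies between $P$ and $e^{c\Phi(0)}P$. For a given design, $E$ and $R$ are smooth functions of time determined by $E(0)$ and $\mu$, and so is $\Pi$. This proves (i).

(ii) Since $|\tilde x_o|^2\le V$, inequalities \eqref{dPhi} and \eqref{dV} give
\begin{equation*}
\|\dot{\hat\alpha}\|\le c\|K\|_F|\tilde x_o|\le\frac c2\big(\|K\|_F^2+V\big)
\le-\frac c2\frac{d}{dt}\Big(\Phi+\frac V{2\lambda}\Big).
\end{equation*}
As $\Phi$ and $V$ are nonnegative, the path of $\hat\alpha$ has length at most $\frac c2\big(\Phi(0)+V(0)/(2\lambda)\big)$, so $\hat\alpha$ is bounded.

(iii) Each $\tilde x_i$ obeys a stable linear equation whose input satisfies $|w|\le\overline w:=\rho(|G_n|+|D|)$. By \eqref{lin} and variation of constants,
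\begin{equation*}
|\tilde x_i(t)|\le e^{-\lambda(t-s)}|\tilde x_i(s)|+\overline w/\lambda,\qquad t\ge s,
\end{equation*}
and (iii) follows because $x$ is bounded. All states have now been bounded, so the interval of existence is $[0,\infty)$. \hfill$\square$

No excitation or observability condition was used, and $x(0)$ need not lie in the convex hull of the $\hat x_i(0)$.

\subsection{Performance Investigation}

The rate in Theorem~\ref{th:main} is the one that Lemma~\ref{lem:one} certifies for a single SMO, whatever the value of $\mu$. The following corollary gives the overshoot and sharpens (ii) and (iii).

\begin{corollary}
Under the assumptions of Theorem~\ref{th:main},
\begin{equation}\label{over}
|\tilde x_o(t)|\le\exp\!\Bigg(c|E(0)|\sqrt{\frac{\mu(N-1)}{2\lambda}}-\lambda t\Bigg)|\tilde x_o(0)| .
\end{equation}
Moreover, $\hat\alpha(t)$ converges, and $\tilde x_i(t)=O(e^{-\lambda t})$ for every $i$.
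\end{corollary}

\textbf{Proof.} By \eqref{dV}, $|\tilde x_o(t)|\le e^{c\Phi(0)/2-\lambda t}|\tilde x_o(0)|$. Inequalities \eqref{lin} and \eqref{sw} also hold with $\theta^2P$ in place of $P$, for any $\theta>0$. This change multiplies $|\cdot|$ by $\theta$ and divides $c$ by $\theta$. Thus $c\Phi(0)/2$ may be replaced by
\begin{equation*}
\frac c2\Big(\frac{\mu(N-1)}{\theta}+\frac{\theta|E(0)|^2}{2\lambda}\Big),
\end{equation*}
and the infimum over $\theta$ gives \eqref{over}. The weights converge because their path has finite length. Finally, $|E(t)|\le e^{-\lambda t}|E(0)|$ by \eqref{lin}, while $\tilde x_N=\tilde x_o-E\hat\alpha$ and $\tilde x_i-\tilde x_N$ is a column of $E$ for $i<N$. \hfill$\square$

In \cite[Eq.~(34)]{SEST}, the exponent of the overshoot constant is proportional to $\mu\|E(0)\|^2$. For fixed $N$ and $E(0)\ne0$, the bound \eqref{over} is therefore smaller when $\mu$ is large. Both are upper bounds, and no claim is made here that the bank outperforms a single SMO.

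\section{A Numerical Example}

The following example shows that the time dependence of $\Pi$ cannot be removed from Theorem~\ref{th:main}. Let
\begin{equation*}
A=\begin{bmatrix}-1&0\\ 1&-1\end{bmatrix},\qquad B=D=C^T=\begin{bmatrix}0\\ 1\end{bmatrix},
\end{equation*}
with $u=\xi=0$ and $x(0)=0$. The choices $J=I$, $\mathcal A_{22}^s=-1$, $P_2=1$, and $\rho=1$ meet all the assumptions and give $G_l=0$ and $G_n=D$. Take $N=3$, $\mu=1/4$, $\hat x_3(0)=0$, and
\begin{equation*}
\hat x_1(0)=\begin{bmatrix}24\\ 0\end{bmatrix},\quad
\hat x_2(0)=\begin{bmatrix}-16\\ 2\end{bmatrix},\quad
\hat\alpha(0)=\begin{bmatrix}1/2\\ 1/2\end{bmatrix}.
\end{equation*}
At $t=0$ one has $\tilde x_o=[4\;\;1]^T$, $\nu=-1$, and $K=[0\;\;1/2]^T$, so \eqref{err} gives
\begin{equation*}
\dot{\tilde x}_o(0)=\begin{bmatrix}-4\\ 3\end{bmatrix}+\begin{bmatrix}0\\ -1\end{bmatrix}-\begin{bmatrix}-8\\ 1\end{bmatrix}=\tilde x_o(0).
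\end{equation*}
The solution is smooth near $t=0$ because $C\tilde x_o(0)\ne0$. For every constant $\Pi>0$, the form $\tilde x_o^T\Pi\tilde x_o$ has initial derivative $2\tilde x_o(0)^T\Pi\tilde x_o(0)>0$, so it increases on an initial interval. This happens even though $(A,C)$ is observable and $x(0)$ lies in the convex hull of the $\hat x_i(0)$.

\section{Conclusions}

The stability theorem of \cite{SEST} was proved under its original assumptions by weighting the quadratic form of a single SMO with the exponential of a decreasing function of the covariance and the spread of the bank. One completed square gave quadratic stability with a time-varying matrix, and a second one bounded the distance traveled by the weights. The argument also reduced the exponent of the overshoot bound from order $\mu$ to order $\sqrt\mu$. An example showed that the Lyapunov matrix cannot always be constant.

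\end{document}
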